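\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Convergence Proof for the Freshness-Index Observer: Discounting Errors by their Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the freshness-index observer of Mitra, Richards, Bagchi and Sundaram, with which a sensor network tracks a noise-free discrete-time LTI process over a time-varying directed graph. Its designers proved that any exponential convergence rate can be attained, provided the process is jointly observable and the graphs are jointly strongly-connected over windows of a fixed length. Their analysis solves the error recursions along delayed paths and bounds the solutions one substate at a time. We replace this analysis by a single one-step inequality. Once each error is discounted geometrically according to its substate number and its age, the largest discounted error contracts at every time-step after a fixed initial period. The only graph-theoretic input is a short counting argument that bounds the ages. Under the same two assumptions, the proof covers all gains that place the local observer poles strictly within the desired rate. We also recover finite-time convergence for deadbeat gains, with a smaller time bound for networks of two or more nodes.
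\end{abstract}

\section{Introduction}
For an observable LTI system, pole placement makes the error of a Luenberger observer decay as fast as one wishes. When the outputs are spread over a network of sensors, it may be that no sensor can observe the system alone, and it is natural to ask whether the same freedom survives. Mitra, Richards, Bagchi and Sundaram \cite[Theorem 1]{mrbs} showed that it does, even over changing links, as long as the system is jointly observable and the graphs are jointly strongly-connected over windows of a fixed length. Their observer splits the state into substates, labels each estimate of a substate with a ``freshness-index'' that records its age, and lets every node copy the youngest estimate within reach.

Related results can be grouped by what they ask of the network. (i) For static graphs, distributed observers are constructed in \cite{martins,mitraTAC}; the decomposition into substates comes from \cite{mitraTAC}. (ii) For graphs that change but remain strongly-connected, \cite{wang} uses weighted and mixed norms to analyze an observer with several communication rounds per time-step. (iii) For graphs that are only jointly strongly-connected, \cite{koo} treats a continuous-time observer under a commutation condition, while the journal version \cite{mrbsTAC} of \cite{mrbs} extends the freshness-index approach to growing windows and to adversarial nodes. We do not pursue these extensions here.

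The closest work is therefore the original proof in \cite{mrbs}, which is the simplest earlier proof of the theorem that we know. After the decomposition, it uses four lemmas. These show that a source is always heeded, that all indices become finite, that each estimate has a closed form involving delayed estimates, and that the indices stay bounded. An induction over substates then bounds two convolution sums, using an increasing chain of rates and two families of recursively defined constants. Our \textbf{contribution} is a proof of the same theorem, for the same algorithm, that consists of a short bound on the indices (Lemma \ref{lemma:age}) and one inequality (equation \eqref{eqn:contract}). It needs no closed form, no convolution sums, no chain of rates and no induction over substates. No lemma of \cite{mrbs} is assumed, and the only result quoted beyond elementary linear algebra is pole placement.

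The key idea is to rank the errors first by substate number and then by age. The ranking changes with the graph, but the error dynamics are always triangular with respect to it. Geometric weights that follow the ranking thus make all off-diagonal terms small at once. The tools involved are classical. Geometric scaling of a triangular matrix appears in \cite[Lemma 5.6.10]{horn}, weighted maximum norms are standard for distributed iterations \cite{bertsekas}, and Lyapunov functions carrying the exponential of a timer are common for hybrid systems \cite{goebel}. The counting in Lemma \ref{lemma:age} is the usual flooding argument for dynamic networks (see, e.g., \cite{kuhn}), which also underlies \cite[Lemmas 3 and 5]{mrbs}. What we add is the observation that the freshness-indices themselves supply the triangular order.

\section{Problem Formulation and Background}
We use the setting and notation of \cite{mrbs}. The nodes $\mathcal{V}=\{1,\ldots,N\}$ monitor the process
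\begin{equation}
\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k],\qquad \mathbf{y}_i[k]=\mathbf{C}_i\mathbf{x}[k],
\label{eqn:system}
\end{equation}
where $k\in\mathbb{N}$, $\mathbf{x}[k]\in\mathbb{R}^n$, and $\mathbf{y}_i[k]$ is measured by node $i$.\footnote{Throughout, $\mathbb{N}=\{0,1,2,\ldots\}$, and $\Vert\cdot\Vert$ is the Euclidean norm.} Stacking the matrices $\mathbf{C}_i$ gives $\mathbf{C}$. Messages at time-step $k$ travel along a directed graph $\mathcal{G}[k]$ on $\mathcal{V}$. The neighbors $\mathcal{N}_i[k]$ of node $i$ are the other nodes that have an edge to $i$ in $\mathcal{G}[k]$.

\begin{assumption}\textbf{(Joint Strong-Connectivity)}
For some integer $T\geq1$ and all $r\in\mathbb{N}$, the graphs $\mathcal{G}[k]$ in the window $rT\leq k<(r+1)T$ have a strongly-connected union.
\label{assump:conn}
\end{assumption}

The \textbf{objective} is to make the estimate $\hat{\mathbf{x}}_i[k]$ held by each node approach $\mathbf{x}[k]$ at a prescribed exponential rate. The observer is defined in the following coordinates, due to \cite{mitraTAC}. We include a proof to keep the paper self-contained.

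\begin{lemma}
If $(\mathbf{A},\mathbf{C})$ is observable, then there is an invertible change of coordinates $\mathbf{x}=\mathbf{T}\mathbf{z}$, with $\mathbf{z}$ divided into blocks $\mathbf{z}^{(j)}\in\mathbb{R}^{n_j}$, $1\leq j\leq N$, such that
\begin{equation}
\mathbf{z}^{(j)}[k+1]=\sum_{q\leq j}\mathbf{A}_{jq}\mathbf{z}^{(q)}[k],\qquad
\mathbf{y}_j[k]=\sum_{q\leq j}\mathbf{C}_{jq}\mathbf{z}^{(q)}[k],
\label{eqn:blocks}
\end{equation}
and every pair $(\mathbf{A}_{jj},\mathbf{C}_{jj})$ is observable. (Blocks with $n_j=0$ are allowed, and conditions on them are vacuous.)
\label{lemma:decomp}
\end{lemma}
\begin{proof}
Let $\mathcal{U}_j=\{\mathbf{v}:\mathbf{C}_i\mathbf{A}^m\mathbf{v}=\mathbf{0},\ \forall i\leq j,\ \forall m\in\mathbb{N}\}$. These subspaces decrease from $\mathcal{U}_0=\mathbb{R}^n$ to $\mathcal{U}_N=\{\mathbf{0}\}$. Take the $j$-th block column of $\mathbf{T}$ to be a basis of a complement of $\mathcal{U}_j$ in $\mathcal{U}_{j-1}$. The later block columns then span $\mathcal{U}_j$, so $\mathbf{A}\mathcal{U}_j\subseteq\mathcal{U}_j$ and $\mathbf{C}_j\mathcal{U}_j=\{\mathbf{0}\}$ give \eqref{eqn:blocks}. The pair $(\mathbf{A}_{jj},\mathbf{C}_{jj})$ is the one induced by $(\mathbf{A},\mathbf{C}_j)$ on $\mathcal{U}_{j-1}/\mathcal{U}_j$. It is observable, since any $\mathbf{v}\in\mathcal{U}_{j-1}$ annihilated by every $\mathbf{C}_j\mathbf{A}^m$ lies in $\mathcal{U}_j$.
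\end{proof}

Fix any such $\mathbf{T}$. We call $\mathbf{z}^{(j)}$ the $j$-th substate, and node $j$ its source.

\section{Illustrative Example}
The following example motivates the weights; the proofs do not rely on it. Two nodes monitor $x[k+1]=2x[k]$, and communicate only at $k=0,3,6,\ldots$ Node 1 measures $x[k]$, and runs an observer with error $e_1[k]=4^{-k}$. Node 2 measures nothing. It propagates the estimate of node 1 when that is available, and its own estimate otherwise. With $\tau_2[k]$ denoting the age of its information and $e_2[k]$ its error, we find:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccccc}
$k$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$\tau_2[k]$ & 1 & 2 & 3 & 1 & 2 & 3\\
$e_2[k]$ & 2 & 4 & 8 & $1/32$ & $1/16$ & $1/8$\\
$8^{-\tau_2[k]}e_2[k]$ & $4^{-1}$ & $4^{-2}$ & $4^{-3}$ & $4^{-4}$ & $4^{-5}$ & $4^{-6}$
\end{tabular}
\end{center}
The error doubles whenever the link is absent, whereas the discounted error in the last row shrinks at every step. Since the age is bounded, undoing the discount costs only a constant factor. Section \ref{sec:main} shows that a discount of this kind also absorbs the coupling between substates.

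\section{Algorithm}
\label{sec:algo}
For each substate $j$, node $i$ stores an estimate $\hat{\mathbf{z}}^{(j)}_i[k]$ and a freshness-index $\tau^{(j)}_i[k]\in\mathbb{N}\cup\{\infty\}$. It stacks its estimates into $\hat{\mathbf{z}}_i[k]$ and reports $\hat{\mathbf{x}}_i[k]=\mathbf{T}\hat{\mathbf{z}}_i[k]$. Given gains $\mathbf{L}_1,\ldots,\mathbf{L}_N$, write $\mathbf{F}_{jq}\triangleq\mathbf{A}_{jq}-\mathbf{L}_j\mathbf{C}_{jq}$. The observer of \cite{mrbs} operates as follows.
\begin{itemize}
\item \underline{\textbf{Initialization:}} The estimates are arbitrary, $\tau^{(j)}_j[0]=0$, and $\tau^{(j)}_i[0]=\infty$ for $i\neq j$.
\item \underline{\textbf{Source Node:}} Node $j$ sets
\begin{equation}
\tau^{(j)}_j[k+1]=0,\qquad
\hat{\mathbf{z}}^{(j)}_j[k+1]=\sum_{q\leq j}\mathbf{F}_{jq}\hat{\mathbf{z}}^{(q)}_j[k]+\mathbf{L}_j\mathbf{y}_j[k].
\label{eqn:source}
\end{equation}
\item \underline{\textbf{Non-Source Nodes:}} Node $i\neq j$ selects $u\in\mathcal{N}_i[k]\cup\{i\}$ with the smallest $\tau^{(j)}_u[k]$, and sets
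\begin{equation}
\tau^{(j)}_i[k+1]=\tau^{(j)}_u[k]+1,\qquad
\hat{\mathbf{z}}^{(j)}_i[k+1]=\mathbf{A}_{jj}\hat{\mathbf{z}}^{(j)}_u[k]+\sum_{q<j}\mathbf{A}_{jq}\hat{\mathbf{z}}^{(q)}_i[k].
\label{eqn:nonsource}
\end{equation}
\end{itemize}
In \cite{mrbs}, $\infty$ is written $\omega$ and the last rule is split into cases. In each case, a node copies a freshest neighbor if that neighbor is strictly fresher than itself, and runs open-loop otherwise. This is exactly \eqref{eqn:nonsource}, with $u=i$ chosen whenever $i$ is among the minimizers. Our analysis permits any way of breaking ties.

Subtracting \eqref{eqn:blocks} shows that the errors $\mathbf{e}^{(j)}_i[k]\triangleq\hat{\mathbf{z}}^{(j)}_i[k]-\mathbf{z}^{(j)}[k]$ satisfy
\begin{equation}
\mathbf{e}^{(j)}_i[k+1]=
\begin{cases}
\mathbf{F}_{jj}\mathbf{e}^{(j)}_j[k]+\sum_{q<j}\mathbf{F}_{jq}\mathbf{e}^{(q)}_j[k], & i=j,\\[2mm]
\mathbf{A}_{jj}\mathbf{e}^{(j)}_u[k]+\sum_{q<j}\mathbf{A}_{jq}\mathbf{e}^{(q)}_i[k], & i\neq j.
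\end{cases}
\label{eqn:error}
\end{equation}

\section{Main Result and Analysis}
\label{sec:main}
We prove \cite[Theorem 1]{mrbs} in the following form, which also specifies the admissible gains.

\begin{theorem}
Let $(\mathbf{A},\mathbf{C})$ in \eqref{eqn:system} be observable, let Assumption \ref{assump:conn} hold, and let $\rho\in(0,1)$. Then there are gains $\mathbf{L}_1,\ldots,\mathbf{L}_N$ for which every $\mathbf{F}_{jj}$ has spectral radius less than $\rho$. For any such gains, the algorithm of Section \ref{sec:algo} achieves
\begin{equation}
\max_{i\in\mathcal{V}}\Vert\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\Vert\leq c\,\rho^k\max_{i\in\mathcal{V}}\Vert\hat{\mathbf{x}}_i[0]-\mathbf{x}[0]\Vert,\quad\forall k\in\mathbb{N},
\label{eqn:main}
\end{equation}
where $c$ is independent of the initial conditions, and depends on the graph sequence only through $T$.
\label{thm:main}
\end{theorem}

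The proof has two steps: (i) the ages are bounded, and (ii) the largest discounted error contracts. Connectivity is needed only for the first.

\begin{lemma}
Under Assumption \ref{assump:conn}, $\tau^{(j)}_i[k]<NT$ for all $i,j\in\mathcal{V}$ and all $k\geq\bar{T}\triangleq(N-1)T$.
\label{lemma:age}
\end{lemma}
\begin{proof}
Fix $j$ and $k\geq\bar{T}$, and let $t\geq0$ be the multiple of $T$ with $\bar{T}\leq k-t<NT$. For $s\geq t$, the set $\mathcal{S}[s]=\{i:\tau^{(j)}_i[s]\leq s-t\}$ contains $j$. By \eqref{eqn:nonsource}, a node belongs to $\mathcal{S}[s+1]$ whenever it, or one of its neighbors at time $s$, belongs to $\mathcal{S}[s]$. The set therefore never shrinks. If it differs from $\mathcal{V}$ at the start of a window, then some edge leaves it during that window, and it gains a node. There are $N-1$ full windows between $t$ and $k$, so $\mathcal{S}[k]=\mathcal{V}$.
\end{proof}

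\begin{proof}\textbf{(Theorem \ref{thm:main})}
The gains exist by pole placement: as $(\mathbf{A}_{jj},\mathbf{C}_{jj})$ is observable, a suitable $\mathbf{L}_j$ gives $\mathbf{F}_{jj}$ any real monic characteristic polynomial of degree $n_j$ \cite{wonham}.

Fix gains as in the statement, and choose $\sigma<\rho$ larger than the spectral radius of every $\mathbf{F}_{jj}$. On substate $j$, use the norm $|\mathbf{v}|=\sum_{m\geq0}\sigma^{-m}\Vert\mathbf{F}_{jj}^m\mathbf{v}\Vert$, for which $|\mathbf{F}_{jj}\mathbf{v}|\leq\sigma|\mathbf{v}|$. Let $b\geq1$ bound the corresponding induced norms of all the matrices in \eqref{eqn:error}, and put $\varepsilon=(\rho-\sigma)/(Nb)\in(0,1)$. For $k\geq\bar{T}$, define the \emph{level} of the error $\mathbf{e}^{(j)}_i[k]$, and the largest discounted error, by
\[
\ell^{(j)}_i[k]\triangleq(j-1)NT+\tau^{(j)}_i[k],\qquad
W[k]\triangleq\max_{i,j}\ \varepsilon^{\ell^{(j)}_i[k]}\,\big|\mathbf{e}^{(j)}_i[k]\big|.
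\]
By Lemma \ref{lemma:age}, the levels of substate $j$ always lie in $[(j-1)NT,\,jNT)$.

Let $\ell=\ell^{(j)}_i[k+1]$ be the level of the left-hand side of \eqref{eqn:error}. When $i=j$, the error multiplied by $\mathbf{F}_{jj}$ also has level $\ell$. \emph{Every other error on the right-hand side has level at most $\ell-1$.} For $\mathbf{e}^{(j)}_u[k]$ this is the index update in \eqref{eqn:nonsource}, and the remaining errors belong to substates $q<j$. Hence, after multiplication by $\varepsilon^{\ell}$, the $\mathbf{F}_{jj}$ term (if present) has norm at most $\sigma W[k]$, and each of the at most $N$ other terms has norm at most $b\varepsilon W[k]$. Thus,
\begin{equation}
W[k+1]\leq(\sigma+Nb\varepsilon)\,W[k]=\rho\,W[k],\quad\forall k\geq\bar{T}.
\label{eqn:contract}
\end{equation}

To undo the discount, let $E[k]=\max_{i,j}|\mathbf{e}^{(j)}_i[k]|$. All weights lie in $[\varepsilon^{N^2T},1]$, so \eqref{eqn:contract} yields $E[k]\leq\varepsilon^{-N^2T}\rho^{k-\bar{T}}E[\bar{T}]$ for $k\geq\bar{T}$. For $k\leq\bar{T}$, \eqref{eqn:error} directly gives $E[k]\leq(Nb)^kE[0]$. Since $\mathbf{T}$ is invertible and all norms on $\mathbb{R}^n$ are equivalent, \eqref{eqn:main} follows.
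\end{proof}

\begin{corollary}(\textbf{Finite-Time Convergence})
Let $(\mathbf{A},\mathbf{C})$ be observable, and let Assumption \ref{assump:conn} hold. Then the gains can be chosen so that every $\mathbf{F}_{jj}$ is nilpotent. For any such gains, $\hat{\mathbf{x}}_i[k]=\mathbf{x}[k]$ for all $i\in\mathcal{V}$ and all $k\geq n+N(NT-1)$.
\label{corr:finite}
\end{corollary}
\begin{proof}
The gains again come from pole placement, and we proceed substate by substate as in \cite[Corollary 1]{mrbs}. Suppose all errors on substates $q<j$ vanish from time $K$ onwards, where $K=0$ for $j=1$. The sums in \eqref{eqn:error} then vanish for $k\geq K$, so $\mathbf{e}^{(j)}_j[k]=\mathbf{0}$ for $k\geq t\triangleq K+n_j$. Induction on $k\geq t$ shows that $\mathbf{e}^{(j)}_i[k]=\mathbf{0}$ whenever $\tau^{(j)}_i[k]\leq k-t$. Indeed, only the source meets this condition at $k=t$, and a non-source node that meets it at time $k+1$ has copied a node $u$ that met it at time $k$. By Lemma \ref{lemma:age}, all nodes meet it once $k\geq t+NT-1$. Substate $j$ thus adds at most $n_j+NT-1$ time-steps, and summing over $j$ gives the claim.
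\end{proof}

\begin{remark}
The gains constructed in \cite{mrbs} give each $\mathbf{F}_{jj}$ distinct real eigenvalues, with spectral radii $\rho_1<\cdots<\rho_N<\rho$. All of them are covered by Theorem \ref{thm:main}. Conversely, \eqref{eqn:main} fails if some $\mathbf{F}_{jj}$ has spectral radius greater than $\rho$: when the estimates of all substates $q<j$ start out exact, \eqref{eqn:error} gives $\mathbf{e}^{(j)}_j[k]=\mathbf{F}_{jj}^k\mathbf{e}^{(j)}_j[0]$. For $N\geq2$, the bounds $NT-1$ on the ages and $n+N(NT-1)$ on the settling time are smaller than their counterparts $2(N-1)T$ and $n+2N(N-1)T$ in \cite{mrbs}.
\end{remark}

\section{Conclusion}
We gave a short proof that the freshness-index observer attains any exponential rate, for a jointly observable process and graphs that are jointly strongly-connected over windows of a fixed length. Ranked by substate and age, each error is driven only by errors of lower rank, apart from the local observer dynamics at the sources. A maximum norm with weights that follow this ranking therefore contracts in one step, and connectivity serves only to keep the ages bounded.

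\end{document}
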